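# A Decidable Interval Description Logic with Universal Temporal Axioms, Rigid Roles, Nominals and Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

An interval-based temporal Description Logic with general terminologies is presented. States are described in $\mathcal{ALCOIQ}$, and roles may be rigid or obey other temporal laws. Actions hold over intervals and may be derived recursively from Allen networks. Two restrictions are imposed: axioms quantify over time only universally, and action names do not occur under role restrictions. Each assertion must either have an $\exists^*\forall^*$ temporal prefix or contain no action name. Satisfiability, with the corresponding subsumption and plan recognition problems, is proven decidable and hyper-Ackermann-complete over the natural, integer, rational and real numbers.

The main tool is a cut-off theorem for two-variable logic with counting, extended with universally quantified time. Predicates and scopes of object quantifiers may have at most one free time variable, but monodicity is not required. A sentence with a model on a certain computable number of instants has a model on every linear order. Finally, one axiom violating either of the two restrictions is shown to make satisfiability undecidable.

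## 1. Introduction

A theory of actions needs general laws: a block is on at most one thing, glued objects stay together, two consecutive stirrings form a stirring. It also needs relations that keep their value through time, such as the one between an action and its parameters. In temporal Description Logics these two needs conflict. General axioms and a single *rigid* role make linear temporal logic over $\mathcal{ALC}$ undecidable (Lutz, Wolter, & Zakharyaschev, 2008), and the same happens over $\mathcal{EL}$ (Artale, Kontchakov, Lutz, Wolter, & Zakharyaschev, 2007). With intervals, even the propositional logic is undecidable (Halpern & Shoham, 1991).

The action logics of Artale and Franconi (1998) rest on the idea of keeping only one of the two temporal quantifiers. A plan is an existentially quantified network of intervals, so that denying it is a universal statement about time. Their terminologies, however, are acyclic definitions, and thus state no general law. This paper asks how far the idea reaches when general laws are admitted.

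It turns out to reach the whole of two-variable logic with counting, $\mathcal C^2$. We allow inclusions with an existential temporal pattern on the left and a universal one on the right. They may relate concepts or roles, and they may be cyclic. States may use inverse roles, nominals and number restrictions, while action names must stay outside role restrictions. Reasoning is then decidable, and its exact complexity is determined (Theorem 3.3). We know of no published decidability result over linear time that combines rigid roles and general temporal axioms with these constructors. The price is that a terminology cannot demand that something *eventually* happens. Assertions about named individuals can.

The proof separates temporal from non-temporal reasoning. Ramsey (1930) showed that a universal sentence with one sufficiently large model has models of all sizes. Theorem 5.6 is the analogue for sentences that are universal in time and unrestricted $\mathcal C^2$ in the objects. The difficulty is that such a sentence can create new objects at every instant, and rigid roles let an object inherit information about unboundedly many instants. Counting can also force an object to be unique for a tuple of instants, so models are not tree-shaped. We show that boundedly many families of exceptional objects suffice.

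Section 2 collects known results. Section 3 defines the language and states the main theorem, and Section 4 gives examples. Section 5 proves the cut-off theorem. Section 6 derives the decision procedure and the matching lower bound. Section 7 shows that neither restriction on axioms can be dropped. Section 8 discusses related work, and Section 9 concludes.

## 2. Words and Complexity Classes

We write $[n]=\{1,\dots,n\}$. A *subword* of a word, or of a labelled linear order, is the word read along a finite set of its positions. A sequence of words is *bad* if none of them is a subword of a later one.

Complexity is measured with the fast-growing functions $F_\alpha$ (Schmitz, 2016). The *multiply recursive* functions are those of the levels $\alpha<\omega^\omega$. They include the primitive recursive functions and are closed under composition. A *hyper-Ackermannian* function has the form $F_{\omega^\omega}(e(n))$ with $e$ multiply recursive, and $\mathsf{HAck}$ is the class of problems decidable in such time. Composing a hyper-Ackermannian function with multiply recursive ones, on either side, gives a function with a hyper-Ackermannian bound.

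Besides the finite Ramsey theorem, whose bounds are primitive recursive, we use the following results.

**Fact 2.1 (Length of bad sequences)** *Let $G$ be strictly increasing and multiply recursive, with $G(n)>n$. There is a hyper-Ackermannian function $f$ such that $G^{k+1}(n)\le f(n+p)$ for every bad sequence $w_1,\dots,w_k$ over $p$ letters with $|w_i|\le G^i(n)$. For $p=2$, $f$ can be taken multiply recursive* (Schmitz & Schnoebelen, 2011; Schmitz, 2016).

**Fact 2.2 (Component logics)** *Satisfiability in $\mathcal C^2$ is in* NExpTime (Pratt-Hartmann, 2005). *Over each of $\mathbb N,\mathbb Z,\mathbb Q,\mathbb R$, satisfiability of first-order sentences with $<$ and unary predicates is decidable in primitive recursive time* (Büchi, 1962; Rabin, 1969; Burgess & Gurevich, 1985).

A *channel machine* has finitely many states and one queue. A transition $(q,!a,q')$ appends the letter $a$ to the queue, and $(q,?a,q')$ removes $a$ from its head. In a *lossy* run, letters may also disappear at any time.

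**Fact 2.3 (Channel machines)** *Reachability of a state $q_f$ from a state $q_0$ with the empty queue is undecidable* (Brand & Zafiropulo, 1983). *For lossy runs it is $\mathsf{HAck}$-complete* (Chambart & Schnoebelen, 2008; Schmitz, 2016).

## 3. The Temporal Language $\mathcal{TLG}$-$\mathcal{ALCOIQ}$

The name follows the convention of Artale and Franconi, with $\mathcal G$ standing for general axioms.

### 3.1 Syntax

Let $P$ range over role names, $S$ over state names, $A$ over action names and $a$ over individuals. Roles, *state concepts* and *temporal concepts* are given by

$$
\begin{aligned}
R&\to P\mid P^-\\
E,F&\to S\mid\top\mid\{a\}\mid\neg E\mid E\sqcap F\mid{\ge}n\,R.E\\
C,D&\to A\mid\mathsf{beg}\,E\mid\mathsf{end}\,E\mid\nabla E\mid\neg C\mid C\sqcap D\mid C@X\mid\Diamond(\overline X)\,\overline{Tc}.\,C
\end{aligned}
$$

Here $\overline X$ is a list of interval variables. $\overline{Tc}$ is a set of Allen (1983) constraints, possibly disjunctive, on the variables in scope and the current interval $\sharp$. The usual abbreviations $\bot,\sqcup,\exists,\forall,\le$ are used. *Temporal roles* are built like temporal concepts, with roles in place of state concepts and without action names. Axioms and assertions have no free variables.

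An occurrence of $\Diamond$ is *existential* if it lies under an even number of negations, and *universal* otherwise. For $\nabla$ the convention is reversed.

**Definition 3.1 (TBox)** *A TBox is a finite set of inclusions $C\sqsubseteq D$, between temporal concepts or between temporal roles, such that every occurrence of $\Diamond$ or $\nabla$ is existential in $C$ and universal in $D$.*

**Definition 3.2 (Admissible concept, ABox)** *A temporal concept is* admissible *if it contains no action name, or if no existential occurrence in it lies in the scope of a universal one. An ABox is a finite set of Allen constraints on interval names, assertions $C(i,a)$ with $C$ admissible, and assertions $U(i,a,b)$ with $U$ a temporal role.*

A *knowledge base* consists of a TBox and an ABox.

### 3.2 Semantics

Fix a flow of time $\mathbb T\in\{\mathbb N,\mathbb Z,\mathbb Q,\mathbb R\}$. Intervals are pairs $[s,t]$ with $s<t$. An interpretation has one non-empty domain, finite or infinite. It interprets state and role names at every instant, and action names at every interval. Individuals and interval names have fixed denotations, and unique names are not assumed. State concepts have their standard meaning at each instant.

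At the current interval $\sharp=[s,t]$, an object belongs to

- $\mathsf{beg}\,E$ if it is in $E$ at $s$, and to $\mathsf{end}\,E$ if it is in $E$ at $t$;
- $\nabla E$ if it is in $E$ at every $u$ with $s<u<t$;
- $C@X$ if it is in $C$ at the interval $X$;
- $\Diamond(\overline X)\overline{Tc}.C$ if it is in $C$ for some choice of $\overline X$ satisfying $\overline{Tc}$.

Temporal roles are interpreted in the same way on pairs of objects. Inclusions must hold at all intervals, and $C(i,a)$ says that $a$ is in $C$ at $i$.

An inclusion $E\sqsubseteq F$ between state concepts or roles abbreviates $\mathsf{beg}\,E\sqsubseteq\mathsf{beg}\,F$. The axiom $\mathsf{beg}\,R\sqsubseteq\mathsf{end}\,R$ makes $R$ persistent, and together with its converse it makes $R$ rigid. A *parametric feature* is a rigid role $R$ with $\top\sqsubseteq{\le}1\,R.\top$.

**Theorem 3.3 (Main result)** *Over each of $\mathbb N,\mathbb Z,\mathbb Q,\mathbb R$, the following problems are decidable and $\mathsf{HAck}$-complete:*

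1. *satisfiability of a knowledge base $\Sigma$;*
2. *instance recognition $\Sigma\models D(i,a)$, with $\neg D$ admissible;*
3. *subsumption of $C$ by $D$ with respect to a TBox, with $C$ and $\neg D$ admissible.*

*Hardness holds already for $\mathcal{ELI}_\bot$ state concepts and one rigid role, without action names, $\Diamond$ or $\nabla$.*

Problems 2 and 3 are the complements of instances of problem 1. One adds $\neg D(i,a)$ and, for subsumption, $C(i,a)$, with $i$ and $a$ fresh in that case.

The language does not contain Artale and Franconi's $\mathcal{TL}$-$\mathcal{ALCF}$. Here roles hold at instants, only states occur under role restrictions, and there is no feature agreement. At a named individual $a$, however, the agreement of two feature paths $p$ and $q$ is expressed by $\exists p.\exists q^-.\{a\}$.

## 4. Action and Plan Representation: Two Examples

**The cooking domain.** The following axioms give a recursive rule, a rule for recognizing a plan, an invariant of an action, an effect, and a persistence law.

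$$
\begin{aligned}
\Diamond(x\,y)(x\ \mathsf s\ \sharp)(x\ \mathsf m\ y)(y\ \mathsf f\ \sharp).(\mathtt{Stir}@x\sqcap\mathtt{Stir}@y)&\sqsubseteq\mathtt{Stir}\\
\Diamond x\,(x\ \mathsf b\ \sharp).(\mathtt{MakePasta}@x\sqcap\mathtt{Boil})&\sqsubseteq\mathtt{BoilPasta}\\
\mathtt{Boil}&\sqsubseteq\nabla\,\exists\mathtt{POT}.\mathtt{Hot}\\
\mathtt{BoilPasta}&\sqsubseteq\mathsf{end}\,\exists\mathtt{FOOD}.\mathtt{Cooked}\\
\mathsf{beg}\,\mathtt{Cooked}&\sqsubseteq\mathsf{end}\,\mathtt{Cooked}
\end{aligned}
$$

Any Allen network of actions is admissible, and so is its negation. Such plans can therefore be compared and recognized under these laws.

**The blocks world domain.** Let $\mathtt{BLOCK}$ be a parametric feature, and take the axioms

$$\top\sqsubseteq{\le}1\,\mathtt{ON}.\top,\qquad\{table\}\sqsubseteq\neg\mathtt{Block},\qquad\mathtt{GLUED}\sqsubseteq\mathtt{ON},\qquad\mathsf{beg}\,\mathtt{GLUED}\sqsubseteq\mathsf{end}\,\mathtt{GLUED}.$$

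Stacking is described by

$$\Diamond(x\,y)(x\ \mathsf m\ \sharp)(\sharp\ \mathsf m\ y).\big((\nabla\exists\mathtt{BLOCK}.\exists\mathtt{ON}.\{table\})@x\sqcap(\nabla\exists\mathtt{BLOCK}.\exists\mathtt{ON}.\mathtt{Block})@y\big).$$

Over dense time this concept is subsumed by $\neg\,\mathsf{end}\,\exists\mathtt{BLOCK}.\exists\mathtt{GLUED}.\{table\}$. It contains no action name, so it may appear on either side of a subsumption problem.

## 5. The Calculus for Universal Time

**Definition 5.1 (The logic $\mathcal{UC}^2$)** *There are two non-empty sorts: objects, with variables $x,y$, and linearly ordered instants, with any number of variables. A predicate has at most two object arguments and at most one time argument. Formulæ are built from atoms and negated atoms, including equalities and $s<t$, by means of*

- *$\wedge$, $\vee$ and $\forall t$;*
- *the object quantifiers "for at least $k$" and "for all but at most $k$", applied to formulæ with at most one free time variable.*

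A *proposition* is a predicate $p(t)$ without object arguments. Given a set of propositions, possibly empty, the *timeline* of a structure is its order of instants labelled with their truth values.

### 5.1 Normal Form

**Proposition 5.2 (Normal form)** *Every $\mathcal{UC}^2$ sentence can be transformed in exponential time into a sentence*

$$\forall x\forall y\forall\bar t\ \alpha\ \wedge\ \bigwedge_{j=1}^m\forall t\,\forall x\,\exists^{=1}y\ F_j(x,y,t)$$

*whose models have the same timelines. Here $m\ge1$, $\alpha$ is quantifier-free, and every predicate has two object arguments and one time argument.*

*Proof.* Take an innermost object quantifier, say over $y$, with scope $\chi(x,y,t)$. Replace the quantified formula by a fresh atom $Z$ with the same free variables. Introduce fresh predicates $F_1,\dots,F_k$, each required to be a total function at every instant. For the quantifier "at least $k$", add the universal closures of

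$$Z\wedge F_i(x,y,t)\to\chi\wedge\textstyle\bigwedge_{j\ne i}\neg F_j(x,y,t)\qquad(i\le k).$$

For "all but at most $k$", add the universal closure of $Z\to\chi\vee\bigvee_{i\le k}F_i(x,y,t)$.

The replaced occurrence is positive, so a model of the new sentence satisfies the old one. Conversely, a model of the old sentence is expanded by letting the $F_i$ select witnesses or exceptions. Repeat this step, and then move the time quantifiers to the front. Finally, pad all predicates to full arity, and state in $\alpha$ that they do not depend on the added arguments. If no $F_j$ was introduced, add one. □

**Proposition 5.3 (Finite character)** *A $\mathcal{UC}^2$ sentence has a model with timeline $\tau$ iff it has a model with timeline $w$ for every non-empty subword $w$ of $\tau$.*

*Proof.* A sentence in normal form stays true when instants are deleted. For the converse, regard $P(\cdot,\cdot,t)$ as a separate predicate for each instant $t$ of $\tau$. The sentence and the labels become a set of first-order sentences, each mentioning finitely many instants. Compactness applies. □

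### 5.2 Universal Sentences over Words

A *pattern* is a sequence $W=(W_1,\dots,W_k)$ whose entries are letters or non-empty sets of letters. The word $W(n)$ is obtained by replacing each set $\{a_1,\dots,a_p\}$, listed in a fixed order, by $(a_1\cdots a_p)^n$. A position of $W(n)$ is given by a *tag*, consisting of an entry and a letter, and for set entries by an *index* in $[n]$.

A labelled order *fits* $W$ if it is a sum of $k$ convex pieces, where the $i$-th piece is one point labelled $W_i$ if $W_i$ is a letter, and has its labels in $W_i$ otherwise. Every subword of such an order is a subword of some $W(n)$.

**Lemma 5.4 (Splitting)** *Suppose that a labelled linear order uses exactly the letters $a_1,\dots,a_p$ and does not have the subword $(a_1\cdots a_p)^N$. Then it is a sum of at most $2pN$ convex pieces, each of which is a single point or uses fewer letters.*

*Proof.* Write $(a_1\cdots a_p)^N=b_1\cdots b_{pN}$. Let $e(t)$ be the largest $e$ such that $b_1\cdots b_e$ occurs strictly before the point $t$. The function $e$ is non-decreasing and smaller than $pN$. In the convex set where it has value $e$, only a last point can carry $b_{e+1}$. Separate that point if it exists. □

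Let $\psi$ be a universal first-order sentence using $<$, the letters of an alphabet as unary predicates, and further relations of any arity. Its size $|\psi|$ includes the size of the alphabet. Let $\mathcal L(\psi)$ consist of the empty word and the words on which the further relations can be interpreted so as to satisfy $\psi$. This language is closed under subwords.

**Lemma 5.5 (Short obstructions)** *There is an increasing multiply recursive function $\lambda$ such that $w\in\mathcal L(\psi)$ whenever all subwords of $w$ of length at most $\lambda(|\psi|)$ are in $\mathcal L(\psi)$.*

*Proof.* We first show that there is an increasing primitive recursive function $\mathrm{Ram}$ with the following property. If $k\ge|\psi|$, $W$ has at most $k$ entries, and $W(\mathrm{Ram}(k))\in\mathcal L(\psi)$, then every $W(n)$ is in $\mathcal L(\psi)$.

Take relations on $W(\mathrm{Ram}(k))$ satisfying $\psi$. Ramsey's theorem gives $k$ indices on which the truth of an atom depends only on the tags of its arguments and the order type of their indices. Define the relations on $W(n)$ by the same rule. Any $k$ positions of the resulting structure embed into the original one, so it satisfies $\psi$.

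Now let $k_0=|\psi|$ and $k_{i+1}=k_i+2k_i\mathrm{Ram}(k_i)$. At stage $i$ the word $w$ is cut into at most $k_i$ factors, starting with the single factor $w$. Suppose that some factor of length at least two, with letters $a_1,\dots,a_p$, lacks the subword $(a_1\cdots a_p)^{\mathrm{Ram}(k_i)}$. Then split it by Lemma 5.4 and pass to the next stage.

Let $c_j$ count the factors of length at least two that use exactly $j$ letters, and let $d$ be the size of the alphabet. The vector $(c_d,\dots,c_1)$ decreases lexicographically at each stage. Hence the words $0^{c_d}1\,0^{c_{d-1}}1\cdots1\,0^{c_1}$ form a bad sequence, and the word at stage $i$ has length at most $k_{i+1}$. By Fact 2.1 the process stops at a stage where $k_i$ has a multiply recursive bound in $|\psi|$.

The final factors define a pattern $W$ that $w$ fits. Moreover, $W(\mathrm{Ram}(k_i))$ is a subword of $w$ of length at most $k_i^2\mathrm{Ram}(k_i)$. Let $\lambda(|\psi|)$ bound this length. If that subword is in $\mathcal L(\psi)$, then so are all $W(n)$, and hence so is $w$. □

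### 5.3 The Cut-off Theorem

**Theorem 5.6 (Cut-off)** *There is a hyper-Ackermannian function $H$ such that every $\mathcal{UC}^2$ sentence $\varphi$ having a model with at least $H(|\varphi|)$ instants has a model over every non-empty linear order.*

The proof occupies the rest of this section. By Propositions 5.2 and 5.3, we may assume that $\varphi$ is in normal form, and it suffices to build a model with $n$ instants for each $n\ge1$.

A *letter* is now a truth assignment to $x=y$ and to all atoms $P(x,x),P(x,y),P(y,x),P(y,y)$ at one instant. The four atoms of each predicate must agree if $x=y$ is true. Let $\Gamma$ be the set of letters. For objects $a,b$ and a finite set $S$ of instants, the *history* $h_S(a,b)\in\Gamma^{|S|}$ lists the letters of $(a,b)$ along $S$. The subscript is omitted when $S$ contains all instants.

A word $w$ over $\Gamma$, read as a history of $(x,y)$, determines histories $w^{-1}$, $w^x$ and $w^y$ of $(y,x)$, $(x,x)$ and $(y,y)$. We use the following terms.

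- $w$ is *diagonal* if $x=y$ holds in all its letters, and *proper* if it holds in none.
- $w$ is *legal* if it is diagonal or proper, and the structure on one or two objects that it describes satisfies $\forall x\forall y\forall\bar t\,\alpha$.
- $w$ *points* if one of its letters contains some $F_j(x,y)$.
- $w$ is *silent* if it is proper and neither $w$ nor $w^{-1}$ points.

Let $G$ be a function as in Fact 2.1. It is independent of $\varphi$ and is specified in Step 4. Put $B_0=|\varphi|+|\Gamma|$ and $B_i=G^i(B_0)$. Let $B^*$ be the bound of Fact 2.1 for the initial value $B_0$ and the alphabet $\Gamma$.

#### Step 1: Indiscernible instants

Let $M$ be a model of $\varphi$. For a word $w$ and a set $S$ of $|w|$ instants, put

$$O(w,S)=\{b\mid h_S(a,b)=w\text{ for some object }a\}.$$

Some objects are given *names*.

- The names of depth 0 are a symbol $e$, denoting one fixed object, and the triples $\langle w,c,S\rangle$ with $1\le|w|\le B^*$ and $1\le c\le|O(w,S)|\le B^*$. Such a triple denotes the $c$-th element of $O(w,S)$ in a fixed enumeration.
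- If $\nu$ has depth 0 or 1, then $F_j(\nu,t)$ is a name of the next depth. It denotes the $F_j$-successor of $\nu$ at $t$.

A name mentions at most $B^*+2$ instants. Its *shape* is what remains when they are erased. If $M$ has enough instants, two applications of Ramsey's theorem give a set $T$ of $4B^*+8$ instants with these properties:

- **(I1)** For $1\le|w|\le B^*$, the number $\rho(w)=\min(|O(w,S)|,B^*+1)$ is the same for all $S\subseteq T$ of size $|w|$.
- **(I2)** For names $\nu,\nu'$ over $T$ and $t\in T$, the letter of $(\nu,\nu')$ at $t$ depends only on the two shapes and on the order type of the list of all instants involved.

The number of instants required is primitive recursive in $B^*$. Its hyper-Ackermannian bound is our function $H$.

#### Step 2: Rare words

Choose non-empty words $w_1,w_2,\dots$ for as long as possible, subject to

$$|w_i|\le B_i,\qquad\rho(w_i)\le B_i,\qquad\text{no earlier }w_j\text{ is a subword of }w_i.$$

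The sequence is bad. By Fact 2.1, all thresholds consulted are at most $B^*$, and the process stops after some number $k\ge0$ of steps. Put $B=B_k$, and note that $k,m,|\Gamma|\le B$ and $G(B)\le B^*$.

Call the words $w_i$ *rare*, and call a word *common* if it has no rare subword. Since the process has stopped,

$$|O(w,S)|>G(B)\quad\text{for all common }w\text{ and all }S\subseteq T\text{ with }1\le|w|=|S|\le G(B).\tag{1}$$

From now on, the only names of depth 0 are $e$ and the triples $\langle w_i,c,S\rangle$ with $c\le\rho(w_i)$. Deeper names are built from these.

#### Step 3: Kings and court

For $n\ge1$, consider the names of the retained shapes whose instants are drawn from $[n]$. To define the letter of two such names at $t\in[n]$, map the instants involved into $T$, preserving their order, and read the letter in $M$. By (I2) the result does not depend on the map. It is given by quantifier-free order formulæ that are independent of $n$.

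Any configuration involving at most $|T|$ instants is copied from $M$. This covers three names together with up to $B^*+2$ further instants. In particular, the relation "the letter contains $x=y$" is a congruence on names and is independent of the instant. Let $N_n$ be the quotient structure. The same transfer from $M$ gives:

- **(N1)** All histories in $N_n$ are legal.
- **(N2)** At each instant, an object has at most one $F_j$-successor. It has exactly one if it has a name of depth at most 1.
- **(N3)** If $h_S(a,b)=w_i$, then $b=\langle w_i,c,S\rangle$ for some $c$.

For $S\subseteq T$, the objects of $M$ named over $S$ form a copy of $N_{|S|}$ on the instants $S$.

The *kings* of $N_n$ are the objects with a name of depth 0. The *court* consists of the objects with a name of depth at most 1, and so includes the kings. All successors of kings are in the court. By (N3), $h(a,b)$ is common whenever $b$ is not a king.

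#### Step 4: Stars and silent links

A *request* is a common proper word that points. It describes the link from an existing object to a successor that is still to be created. A star describes the neighbourhood of that successor.

**Definition 5.7 (Star)** *Let $w\in\Gamma^n$. The* slots *are $\mathit{self}$, $\mathit{parent}$, the pairs $(j,t)\in[m]\times[n]$, and the names of depth 0 over $[n]$. A* star *for $w$ consists of an equivalence $\sim$ on the slots and a legal word $r_z\in\Gamma^n$ for each slot $z$, such that:*

- **(S1)** *$r_{\mathit{parent}}=w^{-1}$; always $r_z^x=w^y$; $z\sim z'$ implies $r_z=r_{z'}$; and $r_z$ is diagonal iff $z\sim\mathit{self}$.*
- **(S2)** *The $t$-th letter of $r_z$ contains $F_j(x,y)$ iff $z\sim(j,t)$.*
- **(S3)** *Two names are equivalent iff they denote the same king of $N_n$. No name $\kappa$ is equivalent to $\mathit{self}$ or $\mathit{parent}$. Moreover, $r_\kappa^y$ is the history of $(\kappa,\kappa)$ in $N_n$, and $r_\kappa^{-1}$ does not point.*
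- **(S4)** *If $r_z$ reads $w_i$ at a set $S$ of positions, then $z\sim\langle w_i,c,S\rangle$ for some $c\le\rho(w_i)$.*

The words that have a star are the non-empty words of a language $\mathcal L(\psi_1)$. To see this, note that a slot is one of finitely many shapes together with at most $B$ positions. Represent $\sim$ by one relation for each pair of shapes. Represent the words $r_z$ by one relation for each shape and letter. Legality and (S1)–(S4) are then universal statements about positions. The facts about $N_n$ in (S3) are quantifier-free order formulæ, and "for some $c$" in (S4) is a finite disjunction.

A *silent link* for diagonal words $v,v'$ of equal length is a legal silent word $u$ with $u^x=v$ and $u^y=v'$. Read the pair $(v,v')$ as a word over $\Gamma\times\Gamma$. The pairs that have a silent link are likewise the non-empty words of a language $\mathcal L(\psi_2)$.

Both sentences have size at most $s(B)$, for a fixed elementary function $s$. Put $L=\lambda(s(B))+1$. We now specify $G$ as a strictly increasing multiply recursive function satisfying, for all values of $B$,

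$$G(B)\ \ge\ (1+B^2L^B)(1+BL)+2BL+2.$$

This depends only on $\lambda$ and $s$, so the definition is not circular. The number $G(B)$ is at least $L$, at least $2mL+2$, and at least the size of the court of $N_n$ for each $n\le L$.

**Lemma 5.8 (Local extension)** *Every request has a star. Any two common diagonal words of the same positive length have a silent link.*

*Proof.* First let $w$ be a request of length $n\le L$. Take $S\subseteq T$ of size $n$ and identify it with $[n]$. By (1), some $b\in O(w,S)$ lies outside the court named over $S$. Choose $a$ with $h_S(a,b)=w$. Since $w$ points, $b$ is a successor of $a$ at an instant of $S$. Therefore $a$ is not a king over $S$.

Let $\mathit{self}$ denote $b$, let $\mathit{parent}$ denote $a$, and let $(j,t)$ denote the $F_j$-successor of $b$ at $t$. Names keep their denotations. Let $\sim$ be equality of denotations, and put $r_z=h_S(b,z)$. Conditions (S1) and (S2) hold because $M$ is a model. Condition (S3) holds because $a$ is not a king and $b$ is outside the court. Condition (S4) holds because every element of $O(w_i,S')$, for $S'\subseteq S$, has a name $\langle w_i,c,S'\rangle$.

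Now let $w$ be a request of any length. A subword of length at most $L-1$ extends, by adding a position where $w$ points if necessary, to a request of length at most $L$. So all these subwords are in $\mathcal L(\psi_1)$. Lemma 5.5 gives $w\in\mathcal L(\psi_1)$.

For silent links, Lemma 5.5 again reduces the claim to words $v,v'$ of length at most $L$. Fix $S\subseteq T$ of that size and put $N=2mL+2$. By (1), there are $N$ objects of $M$ with diagonal history $v$ on $S$, and $N$ objects with diagonal history $v'$. Among the $N^2$ resulting pairs, at most $N$ have equal components. An object has at most $mL$ successors at instants of $S$, so at most $2NmL$ pairs point in either direction. Since $N^2>N+2NmL$, some pair has a silent history. □

#### Step 5: Building the model

Fix $n$. Start with the substructure of $N_n$ on its court. For each court object $a$, and each object $b$ of $N_n$ outside the court to which $a$ points, give $a$ the request $h(a,b)$. This word is common by (N3). Kings receive no requests.

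Whenever an object $a$ holds a request $w$, create a new object $b$, choose a star for $w$, and proceed as follows.

1. Set $h(a,b)=w$ and $h(b,b)=w^y$.
2. Set $h(b,\kappa)=r_\kappa$ for every king $\kappa$.
3. For each $\sim$-class containing neither $\mathit{self}$, nor $\mathit{parent}$, nor a name, give $b$ the request $r_z$, where $z$ is in the class.

The word in item 3 is indeed a request. It is proper by (S1), it points by (S2), and it is common by (S4). Item 2 is well defined by (S1) and (S3). It does not conflict with item 1, because $a$ is never a king. Iterate until every request has been served, which takes at most $\omega$ rounds.

Every object that is not a king has a common diagonal history. For court objects this follows from (N3). For a new object the history is $r_{\mathit{self}}$, which is common by (S3) and (S4). Each pair still without a history consists of two distinct objects that are not kings. Connect it by a silent link, using Lemma 5.8.

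All histories are legal and agree on the diagonal, so the first conjunct of the normal form holds. It remains to check that each object has exactly one $F_j$-successor at each instant $t$. Silent links contribute no successors.

- A king keeps its successor from $N_n$. By (S3) it points to no new object.
- Any other court object has exactly one successor in $N_n$, by (N2). That successor is either kept or replaced by exactly one new object with the same history.
- For a new object $b$, the classes of its star correspond bijectively to $b$ itself, its parent, the kings, and its children. By (S2), exactly one of these is its $F_j$-successor at $t$.

This is a model of $\varphi$ with $n$ instants, and Theorem 5.6 is proven. □

## 6. Computing Subsumption

### 6.1 Timelines

A *time sentence* is an arbitrary first-order sentence over $<$ and propositions. Its quantifiers may alternate freely.

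**Theorem 6.1 (First-order form)** *Over each $\mathbb T\in\{\mathbb N,\mathbb Z,\mathbb Q,\mathbb R\}$, satisfiability of $\varphi\wedge\theta$, with $\varphi$ in $\mathcal{UC}^2$ and $\theta$ a time sentence, is in $\mathsf{HAck}$.*

*Proof.* Label timelines with all the propositions of the input. Let $r\ge2$ bound the quantifier rank of $\theta$. Let $K$ be a primitive recursive bound on the number of rank-$r$ theories of timelines. We claim that $\varphi\wedge\theta$ is satisfiable iff some pattern $W$ with at most $K+1$ entries meets two conditions:

- (a) some labelling of $\mathbb T$ fits $W$ and satisfies $\theta$;
- (b) for every $n\ge1$, $\varphi$ has a model with timeline $W(n)$.

These conditions suffice by Proposition 5.3.

Conversely, let $\tau$ be the timeline of a model. Apply Lemma 5.4 with induction on the number of letters. It shows that $\tau$ is a finite sum $\tau_1+\dots+\tau_k$ in which each piece either is a point or has all the subwords $(a_1\cdots a_p)^N$, where $a_1,\dots,a_p$ are its letters.

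If $k>K+1$, then two prefixes $\tau_1+\dots+\tau_i$ and $\tau_1+\dots+\tau_j$, with $1\le i<j<k$, have the same rank-$r$ theory. Delete the pieces $\tau_{i+1},\dots,\tau_j$. This preserves $\theta$, by the Ehrenfeucht–Fraïssé composition of ordered sums. It preserves $\varphi$, which stays true when instants are deleted. The resulting order is still isomorphic to $\mathbb T$, since both prefixes are non-empty and proper, and they agree on having a last point.

We may thus assume $k\le K+1$. The pieces define a pattern $W$ such that $\tau$ fits $W$ and has every $W(n)$ as a subword. This proves the claim.

Condition (a) is decided by Fact 2.2, using additional unary predicates for the pieces.

For (b), we construct a $\mathcal{UC}^2$ sentence $\varphi^W$ whose instants are the indices of $W(n)$. Replace each time-dependent predicate by one copy for each tag. The copy keeps its time argument if the tag belongs to a set entry, and loses it otherwise. Replace each $\forall t$ by a conjunction over tags, keeping the quantifier for set entries. Comparisons of positions become quantifier-free comparisons of indices, and propositions become truth values. The scope of an object quantifier still has at most one free time variable. The models of $\varphi^W$ with $n$ instants correspond exactly to the models of $\varphi$ with timeline $W(n)$.

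By Theorem 5.6, condition (b) holds iff $\varphi^W$ has a model with $H(|\varphi^W|)$ instants. Instantiating the time quantifiers over that many instants gives a plain $\mathcal C^2$ sentence, to which Fact 2.2 applies. The number of patterns and the size of $\varphi^W$ are primitive recursive in the input, so the total time is hyper-Ackermannian. □

The standard translation of a temporal formula has one free time variable in the scope of each object quantifier. A proposition can mark the instant of evaluation. Hence the theorem has the following consequence.

**Corollary 6.2 (Temporal logic without monodicity)** *Consider two-variable first-order temporal logic with counting and constant domains, over any of the four flows. Satisfiability is decidable for sentences whose negation normal form uses only the temporal operators "always in the future" and "always in the past". These operators may apply to formulæ with two free variables.*

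### 6.2 Eliminating Actions

**Proposition 6.3 (Reduction)** *Every knowledge base can be transformed in multiply recursive time into a sentence $\varphi\wedge\theta$ as in Theorem 6.1, preserving satisfiability over $\mathbb T$ in both directions.*

*Proof.* Introduce a predicate $E(x,t)$ for each state concept that occurs, together with its usual $\mathcal C^2$ definition at each instant. State that each nominal is a rigid singleton. For the individuals $a,b$ that occur, introduce propositions defined to be equivalent to $E(a,t)$ and to $R(a,b,t)$. All these definitions are in $\mathcal{UC}^2$.

For each interval name, introduce two propositions marking its endpoints. Let $\theta$ say that each holds at exactly one instant, in the correct order. Allen constraints, role assertions and concept assertions without action names now translate into time sentences. By Definition 3.1, role inclusions translate into $\mathcal{UC}^2$.

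Call $\forall x\forall\bar t\,\chi$ an *action sentence* if $\chi$ is a Boolean combination of comparisons of instants and atoms $E(x,t)$, $p(t)$ and $A(x,s,t)$. By Definition 3.1, concept inclusions translate into action sentences.

Each remaining assertion about an individual $a$ translates into the form $\exists\bar s\,\forall\bar t\,\chi(a,\bar s,\bar t)$, by Definition 3.2. For each variable $s_l$, introduce a proposition $c_l$ which $\theta$ makes true at exactly one instant. Replace the assertion by the action sentence

$$\forall x\forall\bar s\forall\bar t\ \big(\{a\}(x,s_1)\wedge\textstyle\bigwedge_lc_l(s_l)\to\chi(x,\bar s,\bar t)\big).$$

Merge all action sentences into one, $\forall x\,\psi$. Action predicates occur nowhere else, so they can be chosen separately for each object $d$. Label $\mathbb T$ with the truth values of the atoms $E(d,t)$ and $p(t)$, and regard $\psi$ as a universal sentence over such labelled orders.

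By compactness, the actions of $d$ can be chosen to satisfy $\psi$ iff all subwords of this labelled order are in $\mathcal L(\psi)$. By Lemma 5.5, it suffices to test subwords of length at most $\lambda(|\psi|)$. Compute by exhaustive search the words up to that length outside $\mathcal L(\psi)$. Replace $\forall x\,\psi$ by the $\mathcal{UC}^2$ sentence saying that no object exhibits any of them. □

Together with Theorem 6.1, this proves the upper bounds of Theorem 3.3.

### 6.3 Complexity of Subsumption

Fix a channel machine and use its states and letters as state names. Let $f$ be a rigid role, leading from a configuration to the previous one. The TBox contains the following axioms:

$$
\begin{array}{lll}
(2)&\mathsf{beg}\,\mathit{Init}\sqsubseteq\mathsf{end}\,q_0,\quad q_f\sqsubseteq\bot&\\
(3)&\mathsf{beg}\,\mathit{New}_\delta\sqsubseteq\mathsf{end}\,\mathit{After}_\delta,\quad\mathit{After}_\delta\sqcap\exists f.q\sqsubseteq q'&\text{for each }\delta\text{ from }q\text{ to }q'\\
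(4)&\mathit{Keep}\sqcap\exists f.b\sqsubseteq b&\text{for each letter }b\\
(5)&q\sqsubseteq\exists f^-.\mathit{New}_\delta,\quad\mathit{New}_\delta\sqsubseteq a,\quad\mathsf{end}\,\mathit{New}_\delta\sqsubseteq\mathsf{beg}\,\mathit{Keep}&\text{for }\delta=(q,!a,q')\\
(6)&\mathsf{beg}(a\sqcap\mathit{First})\sqcap\mathsf{end}\,q\sqsubseteq\mathsf{beg}\,\exists f^-.\mathit{New}_\delta,\quad\mathsf{beg}\,\mathit{New}_\delta\sqsubseteq\mathsf{end}\,\mathit{Keep}&\text{for }\delta=(q,?a,q')\\
(7)&\top\sqsubseteq\mathit{First}&
\end{array}
$$

The ABox is $\{(\mathsf{beg}\,\mathit{Init})(i,c)\}$.

**Proposition 6.4 (Lossy simulation)** *This knowledge base is unsatisfiable iff $q_f$ is reachable by a lossy run.*

*Proof.* In a model, say that an object $d$ *stores* $(q,a_1\cdots a_n)$ if there are instants $t_1<\dots<t_n\le u$ such that $d$ is in $a_l$ at $t_l$ for each $l$, and in $q$ at all instants after $u$. The object $c$ stores the initial configuration. An object that stores a configuration also stores those obtained by losing letters.

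For a write transition $\delta$ from $q$, choose $t>u$. By (5), $d$ has an $f^-$-successor in $\mathit{New}_\delta$ at $t$. By (3)–(5) and rigidity, this successor inherits the letters, is in $a$ at $t$, and is in $q'$ after $t$. For a read transition with $a_1=a$, axioms (6) and (7) give a successor in $\mathit{New}_\delta$ at $t_1$. It inherits the letters after $t_1$ and is in $q'$ after $u$. Thus every reachable configuration is stored by some object. If $q_f$ is reachable, this contradicts (2).

If $q_f$ is not reachable, build a tree in which $f$ leads from each node to its parent. A node carries a configuration $(q,a_1\cdots a_n)$ and instants $t_0<t_1<\dots<t_n$. It is in $a_l$ at $t_l$ and in no letter elsewhere. It is in $q$ exactly after $t_n$, and in no other machine state. The root $c$ carries $(q_0,\varepsilon)$ with $t_0=0$, and it is in $\mathit{Init}$ at $0$. Let $i=[0,1]$. A node has the following children.

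- For each $\delta=(q,!a,q')$ and each $t>t_n$, a child carries $(q',a_1\cdots a_na)$ with instants $t_0,\dots,t_n,t$. It is in $\mathit{New}_\delta$ at $t$, in $\mathit{Keep}$ before $t$, and in $\mathit{After}_\delta$ after $t$.
- For each $\delta=(q,?a,q')$ and each $l$ with $a_l=a$, a child carries $(q',a_{l+1}\cdots a_n)$ with instants $t_l,\dots,t_n$. It is in $\mathit{New}_\delta$ at $t_l$, and in both $\mathit{Keep}$ and $\mathit{After}_\delta$ after $t_l$.

Let $\mathit{First}$ hold everywhere, and let no other memberships hold. All carried configurations are reachable, so $q_f$ is empty. The other axioms hold by construction. □

The knowledge base is unsatisfiable iff it entails $(\mathsf{beg}\,\bot)(i,c)$, and iff its TBox makes $\mathsf{beg}\,\mathit{Init}$ subsumed by $\mathsf{beg}\,\bot$. Since $\mathsf{HAck}$ is closed under complement, Fact 2.3 completes the proof of Theorem 3.3.

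## 7. Extending the Expressivity

The simulation above is lossy because the axioms cannot identify the first letter of the queue. Relaxing either restriction makes this possible. For a parametric feature $f$, let $f:A$ hold of an object at an interval when its $f$-value is in the action $A$ at that interval.

**Theorem 7.1 (Undecidable extensions)** *Over each of the four flows, satisfiability becomes undecidable if the TBox may contain*

1. *one axiom $\mathsf{beg}\,E\sqcap\nabla E'\sqsubseteq\mathsf{end}\,F$; or*
2. *one axiom $f:A\sqsubseteq A$, with $f$ a parametric feature and $A$ an action name.*

*Proof.* Make $f$ functional, remove (7), and add

$$\mathit{Init}\sqsubseteq\mathit{Head},\qquad\mathit{Keep}\sqcap\exists f.\mathit{Head}\sqsubseteq\mathit{Head},\qquad\mathit{New}_\delta\sqsubseteq\mathit{Head}\quad(\delta\text{ a read}).$$

We adapt the proof of Proposition 6.4 to runs without losses. In the notion of storing, require $u=t_n$ and an instant $t_0<t_1$ at which $\mathit{Head}$ holds, with $u=t_0$ if $n=0$. In the tree model, keep only the read children with $l=1$, and let $\mathit{Head}$ hold exactly at $t_0$.

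*Case 1.* Add $q\sqsubseteq\mathit{Blank}$ for every machine state $q$, together with

$$\mathit{Keep}\sqcap\exists f.\mathit{Blank}\sqsubseteq\mathit{Blank},\qquad\mathsf{beg}\,\mathit{Head}\sqcap\nabla\mathit{Blank}\sqsubseteq\mathsf{end}\,\mathit{First}.$$

In storing, also require $\mathit{Blank}$ at all instants after $t_0$ other than $t_1,\dots,t_n$. This holds initially and is preserved by both kinds of transition. It yields $\mathit{First}$ at $t_1$, as a read requires.

In the tree model, let $\mathit{Blank}$ hold at exactly those instants. Let $\mathit{First}$ hold on $(t_0,t_1]$, or everywhere after $t_0$ if $n=0$. The new axioms are satisfied, and (6) is triggered only at $t_1$.

*Case 2.* Let $\mathit{Next}$ be an action name. Add

$$\mathit{Init}\sqsubseteq\mathit{Last},\qquad f:\mathit{Next}\sqsubseteq\mathit{Next},\qquad\mathsf{beg}\,\mathit{Head}\sqcap\mathit{Next}\sqsubseteq\mathsf{end}\,\mathit{First}.$$

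For each write $\delta$, add $\mathit{New}_\delta\sqsubseteq\mathit{Last}$ and $\mathsf{beg}\,\exists f.\mathit{Last}\sqcap\mathsf{end}\,\mathit{New}_\delta\sqsubseteq\mathit{Next}$. For each read $\delta$, add $(\mathit{New}_\delta\sqcup\mathit{After}_\delta)\sqcap\exists f.\mathit{Last}\sqsubseteq\mathit{Last}$.

In storing, also require $\mathit{Last}$ at $t_n$ and $\mathit{Next}$ on each $[t_{l-1},t_l]$. Again this is preserved by transitions and yields $\mathit{First}$ at $t_1$.

In the tree model, let $\mathit{Last}$ hold exactly at $t_n$. Let $\mathit{First}$ hold exactly at $t_1$, or nowhere if $n=0$. Let $\mathit{Next}$ hold on the intervals between consecutive members of the list formed by $0$ and the instants of the writes on the branch to the node. The instants $t_0,\dots,t_n$ are the last $n+1$ members of that list, so all axioms hold.

In both cases the knowledge base is unsatisfiable iff $q_f$ is reachable without losses. Fact 2.3 applies. □

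By contraposition, the axiom of case 1 can be written with an existential temporal quantifier on its right-hand side. So such quantifiers cannot be admitted in general either.

## 8. Related Works

The interval networks, the homogeneity operator and the parametric features used here are adapted from Artale and Franconi (1998). Artale and Lutz (2004) show that concept satisfiability in $\mathcal{TL}$-$\mathcal{ALCF}$ is PSpace-complete. Neither paper treats general axioms. Lutz (2004) combines intervals with general TBoxes by making intervals the values of features, so that the extensions of concepts and roles do not vary with time. Bresolin et al. (2017) prove that Horn interval logic with boxes is tractable over dense time. Their logic is propositional, and it allows boxes on the left of a rule.

The standard route to decidability in first-order temporal logic is monodicity, under which temporal operators apply to formulæ with at most one free variable (Hodkinson, Wolter, & Zakharyaschev, 2000). It excludes rigid roles, and without it the two-variable fragment is undecidable. Gómez Álvarez and Rudolph (2025) prove monodic S5 over $\mathcal C^2$ decidable, and show that one rigid binary predicate destroys this property. Corollary 6.2 restricts the polarity of the operators instead.

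Rigid roles have been admitted by applying temporal operators only to whole axioms (Baader, Ghilardi, & Lutz, 2008), or by ignoring the order of time (Artale, Lutz, & Toman, 2007). The closest published result is by Gutiérrez-Basulto, Jung and Kontchakov (2016). One of their decidable fragments of temporal $\mathcal{EL}$ has rigid roles and confines diamonds to left-hand sides. It has no disjunction, inverse roles, nominals, counting or interval predicates. Bourgaux, Gnatenko and Thomazo (2025) show that next-time operators alone make temporal $\mathcal{EL}$ with rigid roles undecidable.

Several ingredients of our proofs are borrowed. Stretching an indiscernible set goes back to Ramsey (1930). Kings and courts come from Grädel, Kolaitis and Vardi (1997). Stars and the counting argument for silent links come from work on $\mathcal C^2$ (Grädel, Otto, & Rosen, 1997; Pratt-Hartmann, 2005). Patterns are a form of the simple regular expressions of Abdulla, Collomb-Annichini, Bouajjani and Jonsson (2004). Well-quasi-orders and lossy channels were applied to two-dimensional logics by Gabelaia, Kurucz, Wolter and Zakharyaschev (2006). The new step is the choice of kings through a bad sequence of rare histories. It gives a bounded description of the exceptional objects that remains valid for any number of instants.

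## 9. Conclusions

Keeping a single kind of temporal quantifier makes general terminologies decidable in the presence of rigid roles, nominals, counting and recursive plan rules, provided that actions stay outside role restrictions. Reasoning reduces to finitely many tests in the monadic logic of order and in non-temporal $\mathcal C^2$. The hyper-Ackermannian cost is unavoidable in the worst case, and neither restriction on axioms can be dropped.

The results do not cover finite object domains or transitive roles. Nor do they cover subsumers that contain action names and also place $\nabla$ positively under an existential quantifier. The cut-off theorem is a natural starting point for these questions.
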